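# Beyond Stationary Points: Polynomial-Time Global Guarantees for Randomly Initialized Bregman Proximal Gradient in Ridge-Regularized Matrix Factorization and Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman Proximal Gradient method for matrix factorization (BPG-MF) is known to converge to a stationary point. For ridge-regularized factorization and completion of an $M\times N$ matrix, we prove that with high probability it comes within $\varepsilon$ of the global minimum after a number of iterations polynomial in the dimensions, the rank, $1/\varepsilon$ and the size of the starting point. The start may be drawn from any boundedly supported density that is at most exponentially large. No noise is injected, and the data need neither low rank nor a spectral gap. In units fixed by the largest entry of the data, we require a ridge weight of at least $\varepsilon$ and a polynomially large quadratic coefficient in the kernel, which makes the steps small. For completion, $(M+N)\log(M+N)\,\mathrm{poly}(1/\varepsilon)$ random entries suffice at every factorization rank. Under an additional spectral gap, the iterates converge linearly to the exact global minimizer. The proof combines a general theorem, which turns quantitative transversality into polynomial-time escape from saddle points, with a triangular structure in the adjoint equation of matrix factorization.

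## 1 Introduction

A standard model for a matrix $A\in\mathbb R^{M\times N}$ observed on an index set $\Omega$ is

$$
\min_{U\in\mathbb R^{M\times K},\,Z\in\mathbb R^{K\times N}}\Big\{\Psi:=\tfrac12\|P_\Omega(A-UZ)\|_F^2+\tfrac{\lambda_0}{2}\big(\|U\|_F^2+\|Z\|_F^2\big)\Big\},\tag{1.1}
$$

where $P_\Omega$ sets the unobserved entries to zero. The gradient of $\Psi$ is not Lipschitz continuous. Mukkamala and Ochs [1] showed that $\Psi$ is nevertheless smooth relative to a quartic kernel. This gives a non-alternating algorithm with closed-form steps, BPG-MF, which converges to a stationary point.

Their experiments compare algorithms by the objective value reached and the time needed to reach it. Convergence to a stationary point controls neither, since (1.1) can have exponentially many saddle values. Almost-sure avoidance of strict saddles [4, 5] does not control the time either. While a trajectory waits near one saddle, the direction it needs for leaving the next one may be contracting. The waiting times then multiply, and the total can be exponential [6]. The usual remedies are to inject noise or to use a spectral or very small initialization.

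We study the following question: *Does BPG-MF reach the global minimum in polynomial time from an ordinary random start, at every rank?* The answer is yes when the steps are small and the ridge weight is not too small for the sampling rate.

**Contributions.**

- We prove that BPG-MF reaches an $\varepsilon$-global minimizer of (1.1) in polynomial time under these two restrictions (Theorem 2.1). The exponent of the polynomial is universal, so it does not grow with the rank. The starting density need not be small in scale, centered or balanced.
- Under a spectral gap, we prove linear convergence to the exact global minimizer from the same starts (Theorem 2.2). The factorization rank may be below or above the rank of $A$.
- We prove an escape theorem for general smooth descent iterations whose orbits satisfy a transversality inequality (Theorem 2.3). We verify this inequality for (1.1) (Proposition 2.1).

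**Simple Illustration.** Stack the factors as $W=\binom{U}{Z^T}$. One iteration with parameters $c$ and $\lambda$ reads as follows.

> Compute $S=(3\|W_k\|_F^2+c)W_k-\lambda\nabla\Psi(W_k)$. Set $W_{k+1}=sS$, where $s>0$ solves $3\|S\|_F^2s^3+cs=1$.

Let $A$ be fully observed, with entries in $[-1,1]$, and let $\lambda_0=\varepsilon\sqrt{MN}$ with $\varepsilon\le\frac12$. Draw the entries of $W_0$ independently and uniformly from $[0,0.1]$, the range used in the statistical evaluation of [1]. Take $\lambda=\frac12$ and $c=\varepsilon^{-C_0}\sqrt{MN}$, where $C_0$ is a universal constant. With probability at least $0.99$, after $\mathrm{poly}(M,N,K,1/\varepsilon)$ iterations the objective per entry is within $\varepsilon$ of its global minimum. This holds for every such $A$ and every $K$.

### 1.1 Related Work

**Bregman Methods.** The convergence theory used in [1] comes from [2], and related quartic kernels appear in [3]. Li, Zhu, Tang and Wakin [4] prove that Bregman methods avoid strict saddles almost surely. None of these results bounds the time needed to approach the global minimum.

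**Matrix Factorization.** Global rates for gradient descent are known for small initializations [8, 9] and for starts with special structure [27, 28]. The closest work on large random starts is by Chen, Chen, Elmasri and Sun [10]. They treat the fully observed symmetric problem with distinct leading eigenvalues, and their fast rate assumes a bound on the transition times between saddles. The symmetric gradient flow has an explicit Riccati solution [11]. That solvability suggested our identities (D.8), but the formula itself does not survive discretization or sampling. We also use the ridge version of the balancing law in [12].

**Matrix Completion.** Benign landscapes were established in [13, 14, 15] with an extra penalty on row norms. Combined with injected noise [7], such results give polynomial-time algorithms. Our sampling estimate is a version of the deterministic inequality of Chen and Li [15]. Local analyses start near the solution, usually through a spectral method [16, 17]; the ridge objective is treated locally in [18]. Small initializations are analyzed for positive semidefinite matrices in [19, 20]. In their settings, these works give much better sample sizes or iteration counts than ours. We know of no earlier polynomial bound for a noiseless gradient method on (1.1), at general rank, from a random start of arbitrary scale.

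**Dynamical Systems.** Expressing transversality through the linearized equation and its adjoint is classical [21]. Bounding derivative growth by counting orbits and measuring their graphs goes back to Yomdin [22] and Gromov [23]. Theorem 2.3 combines these ideas in a finite-time estimate with polynomial constants.

## 2 Problem Setting and Convergence Guarantees

**Notation.** We write $V=Z^T$, $W=\binom UV$ and $d=(M+N)K$. From now on, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. The all-ones matrix is $\mathbf 1$. The letter $C$ denotes universal constants that may change between occurrences.

**Assumption A.** The numbers $a>0$, $p\in(0,1]$ and $\delta\in(0,1)$ satisfy:

1. $|A_{ij}|\le a/\sqrt{MN}$ for all $i,j$.
2. $\|p^{-1}P_\Omega(A)-A\|\le\delta a$ and $\|p^{-1}P_\Omega(\mathbf 1)-\mathbf 1\|\le\delta\sqrt{MN}$.
3. Each row has at most $2pN$ observed entries, and each column has at most $2pM$.

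**Examples.** Fix $A$ and $a$ as in item 1. With full observation, the assumption holds for $p=1$ and every $\delta$. If entries are observed independently with probability $p$, it holds with probability at least $1-3(M+N)^{-3}$ as soon as

$$
pMN\ge12\,\delta^{-2}(M+N)\log(M+N).\tag{2.1}
$$

To see this, put $v=(M+N)/(pMN)$. For $A/a$ and for $\mathbf 1/\sqrt{MN}$, both the norms of the summands and the variance parameter in the matrix Bernstein inequality [24] are at most $v$. Each inequality in item 2 therefore fails with probability at most $(M+N)e^{-\delta^2/(3v)}$. Chernoff's bound gives the same estimate for item 3. Below, $A$ and $\Omega$ are fixed and only the start is random.

### 2.1 BPG-MF from a Random Start

We use the kernel of [1] with quadratic coefficient $c$, and the corresponding update:

$$
h(W)=\tfrac34|W|^4+\tfrac c2|W|^2,\qquad\nabla h(W_{k+1})=\nabla h(W_k)-\lambda\nabla\Psi(W_k).\tag{2.2}
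$$

Treating the ridge term proximally gives the same iteration with $c$ replaced by $c+\lambda\lambda_0$, so both versions are covered.

**Assumption B.** For some $\rho,\chi\ge1$, the random matrix $W_0/\sqrt a$ has squared norm at most $\rho$ and a Lebesgue density bounded by $e^\chi$.

This includes uniform distributions on boxes with any center. It also includes Gaussians of any variance, after conditioning on a ball of high probability.

**Theorem 2.1 (Global Optimality in Polynomial Time).** There are universal constants $C_0,C_1$ with the following property. Let $0<\varepsilon\le\frac12$, and let Assumptions A and B hold with $\delta\le\varepsilon^{C_0}$. Suppose that

$$
\lambda_0=\mu pa\ \text{ with }\ \varepsilon\le\mu\le1,\qquad c\ge a/\delta,\qquad0<\lambda\le\tfrac12 .
$$

Put $\eta=\lambda pa/c$. For every $\omega\in(0,1)$, with probability at least $1-\omega$,

$$
\Psi(W_k)-\min\Psi\le\varepsilon\,pa^2\qquad\text{for all }k\ge T:=\Big\lceil(d\rho\chi/\eta)^{C_1}\log(2/\omega)\Big\rceil .
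$$

The unit $pa^2$ is the nominal number of observations times the squared entry bound. For $\delta=\varepsilon^{C_0}$, $c=a/\delta$ and $\lambda=\frac12$, we have $1/\eta=2\varepsilon^{-C_0}/p$. Assumption A forces $p\ge1/(2N)$, so $T$ is then polynomial in $M,N,K,1/\varepsilon,\rho,\chi$ and $\log(1/\omega)$.

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $A/a$, padded with zeros.

**Theorem 2.2 (Linear Convergence to the Global Minimizer).** There is a universal constant $C_2$ with the following property. In the setting of Theorem 2.1, suppose that some $r\in\{1,\dots,K\}$ and $0<\Delta\le\min\{\mu,\frac12\}$ satisfy

$$
\sigma_r\ge\mu+\Delta,\qquad\sigma_r-\sigma_{r+1}\ge\Delta,\qquad\sigma_{r+1}\le\mu-\Delta\ \text{ if }r<K,
$$

and that $\varepsilon\le\Delta^{C_2}$. Then the global minimizer $W_*$ of $\Psi$ is unique up to right multiplication by an orthogonal matrix. On the event of Theorem 2.1, for all $k\ge T$,

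$$
\frac{\Delta pa}{16}\min_{O^TO=I}|W_k-W_*O|^2\ \le\ \Psi(W_k)-\min\Psi\ \le\ \Big(1-\frac{\eta\Delta}{32}\Big)^{k-T}\varepsilon\,pa^2 .
$$

For example, if $A$ has rank $r\le K$, one may take $\mu=\Delta=\sigma_r/2$. By (2.1), a sample of size $(M+N)\log(M+N)\,(2/\sigma_r)^C$ then suffices. The limit is the ridge estimator, which is a biased estimate of $A$.

### 2.2 Transversality and Escape from Saddle Points

Consider an iteration $x_{k+1}=\Phi(x_k)$ in $\mathbb R^d$. The following condition says that the weighted adjoint equation has no approximate solution that is small at both ends and large in between. It excludes the mechanism of [6], in which a direction is contracted for a long time before it is needed.

**Definition 2.1 (Transversal Orbit).** An orbit $(x_k)_{k\ge0}$ is *$(\beta,\kappa)$-transversal* if every finitely supported sequence $(\xi_k)_{k\ge0}$ in $\mathbb R^d$ with $\xi_0=0$ satisfies

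$$
\sum_{k\ge0}|\xi_k|^2\le\kappa^2\sum_{k\ge0}\big|\xi_k-\beta\,D\Phi(x_k)^T\xi_{k+1}\big|^2 .
$$

**Theorem 2.3 (Escape without Noise).** Let $\Phi:\mathbb R^d\to\mathbb R^d$ be $C^1$. Let $b\in(0,1)$, $\beta_1\le1$, $0<\beta_2\le(1-b)\beta_1$ and $\kappa\ge\max\{2,d,1/b\}$. Suppose that $D\Phi$ is $\kappa$-Lipschitz on a ball $\mathcal B$ of radius at most $\kappa$. Let $\mathcal S$ be a Borel set such that every orbit starting in $\mathcal S$

- stays in $\mathcal B$,
- satisfies $\sum_k|x_{k+1}-x_k|^2\le\kappa$, and
- is both $(\beta_1,\kappa)$-transversal and $(\beta_2,\kappa)$-transversal.

Then for every integer $n\ge\kappa^C$, and all $x_0\in\mathcal S$ outside a set of Lebesgue measure at most $e^{-bn/2}$, there is a $k\in[n,2n)$ such that

$$
|x_{k+1}-x_k|\le n^{-1/4}\quad\text{and every real eigenvalue of }D\Phi(x_k)\text{ is less than }(1+b)/\beta_2 .
$$

The theorem places no bound on the number of saddles and does not require them to be isolated.

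### 2.3 Transversality for Matrix Factorization

We apply Theorem 2.3 to BPG-MF in the dual variable $x=\nabla h(W)/c$.

**Proposition 2.1.** Assume the setting of Theorem 2.1 with $a=1$, and put $\theta=\varepsilon^2/200$. There are $\gamma_1\in[\theta,2\theta]$, $\gamma_2\in[3\theta,4\theta]$ and $k_0\le(d\rho/\eta)^C$ such that, for every start with $|W_0|^2\le\rho$, the orbit $(x_k)_{k\ge k_0}$ is $(1-\eta\gamma_i,\ \varepsilon^{-C}/\eta)$-transversal for $i=1,2$.

The adjoint equation has coefficients that depend on the unknown trajectory. However, the adjoint variable and three of its products with the factors satisfy a triangular system whose diagonal coefficients are *constant*, up to small errors. This gives an estimate that is uniform over all trajectories.

## Conclusion and Extensions

With a ridge term, enough samples and small steps, BPG-MF reaches the global optimum of (1.1) to accuracy $\varepsilon$ in polynomial time, at every rank and from a random start of any scale. Three extensions remain open here: the smallest admissible kernel coefficient, the adaptive inertial method of [1], and an iteration count logarithmic in the dimension. Theorem 2.3 may also be useful for tensor factorization, if an analogue of Proposition 2.1 can be found.

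## A Discussion

**Role of the kernel.** The quartic term of $h$ keeps each row update stable at every scale. It also makes the iteration injective, with Jacobian determinant at least $2^{-d}$. For this reason $c$ and $\lambda$ need not depend on the start.

**Limitations.** Our $c$ is much larger than the value used in [1], and we have not optimized the exponents. For completion, we do not cover ridge weights as small as the sampling error $\delta$, and we do not claim exact recovery of $A$.

**A lower bound on the ridge weight is necessary.** Spurious minima of weakly regularized rank-one completion are well known; see [26, Section 1.3]. The following version shows that some polynomial relation between $\delta$ and $\mu$ is needed.

Let $n\ge2$, $A=\mathbf 1\in\mathbb R^{n\times n}$ and $K=1$, and observe every entry except $(1,n)$. Assumption A holds with $a=n$, $p=1$ and $\delta=1/n$. Suppose that $\mu\le\delta^3/36$, that is, $\lambda_0\le1/(36n^2)$.

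Consider the open orthant in which $u_1,v_1,\dots,v_{n-1}$ are negative and the other coordinates are positive. On its closure, the entries with $i>1$ and $j<n$ give $\Psi\ge(n-1)^2/2$. On its boundary, one further observed entry is fitted by zero, so $\Psi\ge(n-1)^2/2+1/2$. With $L^2=8n^2$, the point

$$
u=(-L,L^{-1},\dots,L^{-1}),\qquad v=(-L^{-1},\dots,-L^{-1},L)
$$

has $\Psi\le(n-1)^2/2+7/16$.

A BPG-MF step minimizes a convex majorant of $\Psi$ that is tight at $W_k$. Hence $\Psi\le\Psi(W_k)$ on the segment from $W_k$ to $W_{k+1}$, and orbits starting near this point never leave the orthant. Since $\min\Psi\le\lambda_0n$, their error stays above $pa^2/9$.

## B Overview of the Results

| Content | Section |
|---|---|
| Escape theorem (Theorem 2.3) | C |
| Descent, densities and row norms | D.1 |
| Reduction to a symmetric problem | D.2 |
| Transversality (Proposition 2.1) | D.3 |
| Polynomial time (Theorem 2.1) | D.4 |
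| Linear convergence (Theorem 2.2) | D.5 |

## C Proof of Theorem 2.3

We show that $\|D\Phi^k\|$ is small on average, whereas it is large on every orbit that lingers near a saddle.

**Step 1: there are few itineraries.** Fix $k\ge1$ and put $r=1/(2\kappa^2)$. Choose an $r/4$-net of $\mathcal B$ with at most $(1+16\kappa^3)^d$ points.

Given an orbit, mark time $0$. Then repeatedly mark the next time $j\le k$ at which $x_j$ is farther than $r/4$ from the last marked point. By Cauchy–Schwarz, the path has length at most $\sqrt{\kappa k}$ up to time $k$. So there are at most $1+4\sqrt{\kappa k}/r$ marks.

Record each marked time together with a nearest net point, breaking ties in a fixed order. The records partition $\mathcal S$ into at most

$$
\big[(k+2)(1+16\kappa^3)^d\big]^{1+4\sqrt{\kappa k}/r}\le\exp(\kappa^Ck^{3/4})
$$

Borel classes. Two orbits in the same class stay within distance $r$ of each other up to time $k$.

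**Step 2: each class carries little derivative growth.** Fix a class $\mathcal S'$ and one of its orbits $(\bar x_j)$. Define

$$
\mathcal G(x)=\big(\beta_1^j(\Phi^j(x)-\bar x_j)\big)_{j=0}^k,\qquad\mathcal Dz=\big(z_{j+1}-\beta_1D\Phi(\bar x_j)z_j\big)_{j=0}^{k-1}.
$$

The adjoint of $\mathcal D$ sends $(\xi_1,\dots,\xi_k)$ to $(\xi_j-\beta_1D\Phi(\bar x_j)^T\xi_{j+1})_{j=0}^k$, where $\xi_0=\xi_{k+1}=0$. By transversality, $\mathcal D$ is onto and its singular values are at least $1/\kappa$. Thus $\ker\mathcal D$ has dimension $d$, and the orthogonal projection $\pi$ onto it satisfies $|z-\pi z|\le\kappa|\mathcal Dz|$.

Let $z=\mathcal G(x)-\mathcal G(x')$ or $z=D\mathcal G(x)v$, with $x,x'\in\mathcal S'$. In both cases $z_{j+1}=\beta_1L_jz_j$, where $L_j$ is an average of $D\Phi$ over points of $\mathcal B$ within distance $r$ of $\bar x_j$. Hence $|\mathcal Dz|\le\kappa r|z|$, which gives $|\pi z|\ge|z|/2$.

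Looking at the component $j=0$, we see that $\pi\mathcal G$ is injective on $\mathcal S'$ and that all singular values of its derivative are at least $\frac12$. The component $j=k$ shows that the largest one is at least $\frac12\beta_1^k\|D\Phi^k(x)\|$. The image of $\mathcal S'$ lies in a $d$-dimensional ball of radius $r\sqrt{k+1}$. The change of variables formula yields

$$
\int_{\mathcal S'}\beta_1^k\|D\Phi^k(x)\|\,dx\le\big(4r\sqrt{k+1}\big)^d .
$$

Summing over the classes, we obtain

$$
\int_{\mathcal S}\|D\Phi^k(x)\|\,dx\le\beta_1^{-k}\exp(\kappa^Ck^{3/4}).\tag{C.1}
$$

**Step 3: lingering forces derivative growth.** Put $\ell=\lceil4\kappa^2\rceil$, so that $(1+b)^{-\ell}\le1/(4\kappa)$. By averaging, each orbit has a time $k\in[n,2n)$ with $\sum_{j=k}^{k+\ell-1}|x_{j+1}-x_j|^2\le\ell\kappa/n$. For $n\ge\kappa^C$ it follows that

$$
|x_j-x_k|\le\ell\sqrt{\kappa/n}\le n^{-1/4}\qquad(k\le j\le k+\ell).
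$$

Suppose that the conclusion of the theorem fails for this orbit. Then $\beta_2D\Phi(x_k)^Te=qe$ for some unit vector $e$ and some $q\ge1+b$. Define

$$
\xi_j=q^{k-j}e\quad(k\le j\le k+\ell),\qquad\xi_j=\beta_2D\Phi(x_j)^T\xi_{j+1}\quad(1\le j<k),
$$

and set the other terms to zero. The residual $\xi_j-\beta_2D\Phi(x_j)^T\xi_{j+1}$ has norm

- at most $\beta_2^k\|D\Phi^k(x_0)\|$ for $j=0$,
- at most $\kappa n^{-1/4}$ for $k\le j<k+\ell$,
- at most $1/(4\kappa)$ for $j=k+\ell$,

and it vanishes for all other $j$. We may assume $\ell\kappa n^{-1/4}\le1/(4\kappa)$. Since $|\xi_k|=1$, transversality gives $1\le\kappa\beta_2^k\|D\Phi^k(x_0)\|+\frac12$. Therefore $\|D\Phi^k(x_0)\|\ge\beta_2^{-k}/(2\kappa)$.

**Step 4: conclusion.** By (C.1) and Markov's inequality, the exceptional set has measure at most

$$
\sum_{k=n}^{2n-1}2\kappa(1-b)^k\exp(\kappa^Ck^{3/4}).
$$

Since $b\ge1/\kappa$, this is at most $e^{-bn/2}$ once $n$ exceeds a universal power of $\kappa$. ∎

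## D Technical Lemmas and Proofs

Replacing $(A,W,\lambda_0,c)$ by $(A/a,W/\sqrt a,\lambda_0/a,c/a)$ preserves (2.2). We therefore assume $a=1$, so that $|A|\le1$. Put

$$
\mathcal P=p^{-1}P_\Omega,\qquad\psi=\Psi/p,\qquad\psi_0(W)=\tfrac12|A-UV^T|^2+\tfrac\mu2|W|^2 .
$$

We write $O^*(s)$ for a quantity of norm at most $\varepsilon^{-C}s$, where $C$ is universal and **does not depend on $C_0$**. For linear operators, the norm is the operator norm. We choose $C_0$ last, so every $O^*(\delta)$ term can be made smaller than any fixed power of $\varepsilon$. Note that $\eta\le\delta$, $1/c\le\delta$ and $1/\mu=O^*(1)$.

For a direction $\xi=\binom{\xi_U}{\xi_V}$, put $S=\xi_UV^T+U\xi_V^T$. Then

$$
\langle\xi,\nabla^2\psi(W)\xi\rangle=\langle\mathcal PS,S\rangle-2\langle\mathcal P(A-UV^T),\xi_U\xi_V^T\rangle+\mu|\xi|^2 .\tag{D.1}
$$

Let $W(x)$ be the inverse of the map $x=\nabla h(W)/c=(1+3|W|^2/c)W$. Its derivative $J=c(\nabla^2h)^{-1}$ satisfies $0\prec J\preceq I$. The iteration becomes

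$$
\Phi(x)=x-\eta\nabla\psi(W(x)),\qquad D\Phi=I-\eta\,\nabla^2\psi\,J .
$$

### D.1 Descent, Densities and Row Norms

**Lemma D.1.** We have $\psi(W_k)-\psi(W_{k+1})\ge|W_{k+1}-W_k|^2/(2\eta)$. The density of $x_k$ is at most $e^\chi2^{dk}$.

*Proof.* By (D.1), $\|\nabla^2\Psi(W)\|\le\frac32|W|^2+2$, while $\nabla^2h(W)\succeq(3|W|^2+c)I$. Hence $h\pm\Psi$ are convex, which is the $L$-smad property of [1] with $L=1$.

Let $D_h(W',W)=h(W')-h(W)-\langle\nabla h(W),W'-W\rangle$. Convexity of $h-\Psi$ and (2.2) give

$$
\Psi(W_k)-\Psi(W_{k+1})\ge(\lambda^{-1}-1)D_h(W_{k+1},W_k)+\lambda^{-1}D_h(W_k,W_{k+1})\ge\frac c{2\lambda}|W_{k+1}-W_k|^2 .
$$

Next, $\Phi(x)=c^{-1}\nabla(h-\lambda\Psi)(W(x))$ and $\nabla^2(h-\lambda\Psi)\succeq\frac12\nabla^2h$. Thus $\Phi$ is injective and $\det D\Phi\ge2^{-d}$. The map $W\mapsto x$ has Jacobian determinant at least $1$, and the density bound follows. ∎

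For a matrix $X$ with $n$ rows $X_i$, put $[X]=\sqrt n\max_i|X_i|$, so that $|X|\le[X]$. For stacked matrices we use instead $[W]=\max\{[U],[V]\}$. Define the convex set

$$
\mathcal I=\{W:[W]^2\le9/\mu\}.
$$

On this set, $|W|^2\le18/\mu$.

**Lemma D.2.** If $|W_0|^2\le\rho$, then $W_k\in\mathcal I$ for all $k\ge(d\rho/\eta)^C$.

*Proof.* Put $t_k=1+3|W_k|^2/c$, $\eta_k=\eta/t_k$ and $\widetilde W=W_k-\eta_k\nabla\psi(W_k)$. Then $x_k=t_kW_k$ and $x_{k+1}=t_k\widetilde W$.

Fix a row $u_i$ of $U$. Let $V_i$ consist of the rows $p^{-1/2}v_j$ with $(i,j)\in\Omega$. Let $a_i$ be the row of the corresponding numbers $p^{-1/2}A_{ij}$. Assumption A gives $|a_i|^2\le2/M$. Put $e=u_iV_i^T-a_i$ and $s=1-\eta_k\mu$. Then $\tilde u_i=su_i-\eta_keV_i$, and $\eta_k\|V_i\|^2\le\lambda/3\le s\le1$. Hence

$$
|\tilde u_i|^2\le s^2|u_i|^2-2\eta_ks\langle e,e+a_i\rangle+\eta_ks|e|^2\le(1-\eta_k\mu)|u_i|^2+\frac{2\eta_k}M .\tag{D.2}
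$$

The same holds for the rows of $V$, with $N$ in place of $M$. Summing over all rows gives

$$
|\widetilde W|^2\le(1-\eta_k\mu)|W_k|^2+4\eta_k .
$$

If $|W_k|^2\le R$ with $R\ge4/\mu$, then $|x_{k+1}|\le(1+3R/c)\sqrt R$, and so $|W_{k+1}|^2\le R$. Taking $R=8\rho/\mu$ shows that $t_k\le2\rho$ for all $k$. While $|W_k|^2\ge8/\mu$, we have $|x_{k+1}|^2\le(1-\eta_k\mu/2)|x_k|^2$. The iterates therefore enter the invariant ball $|W|^2\le8/\mu$ within $(\rho/\eta)^C$ steps.

From then on $t_k\le2$, and (D.2) gives

$$
[x_{k+1}]^2-8/\mu\le(1-\eta_k\mu)\big([x_k]^2-8/\mu\big).
$$

At the time of entry, $[x_k]^2\le32d/\mu$. After $2(\eta\mu)^{-1}\log(32d)$ further steps, $[W_k]^2\le[x_k]^2\le9/\mu$. ∎

### D.2 Reduction to a Symmetric Problem

**Lemma D.3.** For $W\in\mathcal I$ and every direction $\xi'$:

1. $\psi(W)-\psi(0)=\psi_0(W)-\psi_0(0)+O^*(\delta)$ and $\nabla\psi(W)=\nabla\psi_0(W)+O^*(\delta)$.
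2. $(\nabla^2\psi(W)-\nabla^2\psi_0(W))\xi'=O^*(\delta[\xi'])$.
3. $\|(\mathcal P-I)(A-UV^T)\|=O^*(\delta)$ and $\|\nabla^2\psi(W)\|=O^*(1)$.

*Proof.* Put $G=\mathcal P\mathbf 1-\mathbf 1$ and

$$
\mathcal T(X,X';Y,Y')=\sum_{i,j}G_{ij}\langle X_i,Y_j\rangle\langle X'_i,Y'_j\rangle=\sum_{i,j}G_{ij}\langle X_i\otimes X_i',Y_j\otimes Y_j'\rangle .
$$

Since $\|G\|\le\delta\sqrt{MN}$,

$$
|\mathcal T|\le\delta\sqrt{MN}\Big(\sum_i|X_i|^2|X_i'|^2\Big)^{1/2}\Big(\sum_j|Y_j|^2|Y'_j|^2\Big)^{1/2}\le\delta\,[X]\,|X'|\,[Y]\,|Y'| .\tag{D.3}
$$

The two arguments within either pair may be exchanged in this bound. In particular, we may measure any one argument in $|\cdot|$ and the other three in $[\cdot]$. Now

$$
\psi-\psi_0=\text{const}-\langle(\mathcal P-I)A,UV^T\rangle+\tfrac12\mathcal T(U,U;V,V).
$$

Items 1 and 2 follow by bounding this expression and its first two derivatives, with the test direction measured in $|\cdot|$.

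The first bound in item 3 follows from Assumption A and from (D.3) applied to $\mathcal T(U,\xi_U;V,\xi_V)$. For the second, Assumption A(3) gives $\langle\mathcal P(\xi_UV^T),\xi_UV^T\rangle\le2[V]^2|\xi_U|^2$, and likewise for $U\xi_V^T$. Insert these bounds into (D.1). ∎

On $\mathcal I$ we have $\nabla^2h/c=I+O^*(\delta)$. Consecutive iterates in $\mathcal I$ therefore satisfy, by Lemmas D.1 and D.3,

$$
W_{k+1}=W_k-\eta\nabla\psi_0(W_k)+\eta\,O^*(\delta),\qquad\psi(W_k)-\psi(W_{k+1})\ge\frac{|x_{k+1}-x_k|^2}{8\eta}=\frac\eta8|\nabla\psi(W_k)|^2 .\tag{D.4}
$$

Let $\sigma_1,\dots,\sigma_m$ be the singular values of $A$ that exceed $\mu/2$. Since $|A|\le1$, we have $m\le4/\mu^2$. Let $P$ and $Q$ contain the corresponding left and right singular vectors. If $m=0$, the matrices of size $m$ below are empty and the statements about them are vacuous. Put

$$
E=\tfrac1{\sqrt2}\tbinom PQ,\qquad\Pi^\perp=I-EE^T,\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m),\qquad\Lambda=\Sigma-\mu I=\operatorname{diag}(\ell_1,\dots,\ell_m).
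$$

To each $W$ we associate

$$
Y=\tfrac1{\sqrt2}E^TW,\qquad R=\Lambda-YY^T,\qquad f(Y)=\tfrac12|R|^2,\qquad H_Y\zeta=-R\zeta+Y\zeta^TY+\zeta Y^TY .
$$

Let $\mathcal A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, $\Theta=\operatorname{diag}(I_M,-I_N)$ and $B=W^T\Theta W=U^TU-V^TV$. Direct computation gives

$$
\nabla\psi_0(W)=(\mu I-\mathcal A)W+\tfrac12WW^TW-\tfrac12\Theta WB .\tag{D.5}
$$

We have $\mathcal AE=E\Sigma$ and $E^T\Theta E=0$. At the projected point $EE^TW=\binom{PY}{QY}$, it follows that

$$
\psi_0=f(Y)+\text{const},\qquad\nabla\psi_0=-\sqrt2\,ERY,\qquad\nabla^2\psi_0\,(E\zeta)=EH_Y\zeta .\tag{D.6}
$$

**Lemma D.4.** There are $\delta_1=O^*(\delta)$, independent of $\rho$, and $k_0\le(d\rho/\eta)^C$ such that the following holds. If $|W_0|^2\le\rho$ and $k\ge k_0$, then $W_k$ lies in

$$
\mathcal C=\{W\in\mathcal I:\ |\Pi^\perp W|\le\delta_1,\ \ YY^T\preceq\Sigma+\tfrac\mu2I\},
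$$

and $Y_{k+1}=Y_k+\eta R_kY_k+\eta O^*(\delta)$. The set $\mathcal C$ is convex, is invariant under right multiplication by orthogonal matrices, and contains every critical point of $\psi$.

*Proof.* We start after the time given by Lemma D.2. We show successively that three nonnegative quantities of size $O^*(1)$ satisfy

$$
z_{k+1}\le(1-\eta\mu/2)z_k+\eta O^*(\delta).
$$

Each of them is then $O^*(\delta)$ after $O^*(\eta^{-1}\log(1/\delta))$ further steps.

*The imbalance $|B|$.* The symmetric part of $W^T\Theta\nabla\psi_0(W)$ equals $\mu B$. By (D.4) and $\eta\le\delta$, we get $B_{k+1}=(1-2\eta\mu)B_k+\eta O^*(\delta)$.

*The distance $|\Pi^\perp W|$.* Write $W^\perp=\Pi^\perp W$. Once $B=O^*(\delta)$, equation (D.5) gives

$$
W^\perp_{k+1}=W_k^\perp-\eta\big((\mu I-\mathcal A)W_k^\perp+\tfrac12W_k^\perp W_k^TW_k\big)+\eta O^*(\delta).
$$

On the range of $\Pi^\perp$ we have $\mathcal A\preceq\frac\mu2I$. So the operator applied to $W_k^\perp$ in the parentheses is symmetric, with spectrum in $[\mu/2,1/\eta]$. This gives the required inequality. Once $W^\perp=O^*(\delta)$, the recursion for $Y$ follows from (D.4) and (D.6).

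*The excess $|\Xi|^2$, where $\Xi$ is the positive part of $YY^T-\Sigma$.* With $X=YY^T$ we have

$$
X_{k+1}=X_k+\eta(R_kX_k+X_kR_k)+\eta O^*(\delta).
$$

The function $X\mapsto|\Xi|^2$ has the $2$-Lipschitz gradient $2\Xi$. Moreover, $\Xi R=R\Xi=-(\Xi^2+\mu\Xi)$. Since $X\succeq\frac\mu2I+(X-\Sigma)$, we have $\operatorname{tr}((\Xi^2+\mu\Xi)X)\ge\frac\mu2|\Xi|^2$. Hence $|\Xi_{k+1}|^2\le(1-2\eta\mu)|\Xi_k|^2+\eta O^*(\delta)$. After the stated number of steps, $|\Xi|\le\mu/2$.

Convexity and invariance of $\mathcal C$ follow from its definition. A critical point is a constant orbit, so the result just proved, with $\rho$ large enough, places it in $\mathcal C$. ∎

**Lemma D.5.** For $W\in\mathcal C$ and $\mathcal H=\nabla^2\psi(W)$,

$$
\mathcal H=EH_YE^T+\Pi^\perp\mathcal H\Pi^\perp+O^*(\delta),\qquad\langle\xi,\mathcal H\xi\rangle\ge\tfrac\mu4|\xi|^2\quad\text{whenever }E^T\xi=0 .
$$

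*Proof.* The identities $P=AQ\Sigma^{-1}$ and $Q=A^TP\Sigma^{-1}$ and the entry bound give $[E\zeta]\le2|\zeta|/\mu$. By Lemma D.3(2) and (D.6), $\mathcal HE\zeta=EH_Y\zeta+O^*(\delta|\zeta|)$. The first claim follows because $\mathcal H$ is symmetric.

If $E^T\xi=0$, put $z=P^T\xi_U=-Q^T\xi_V$. Dropping the nonnegative first term of (D.1) and using Lemma D.3(3), we get

$$
\langle\xi,\mathcal H\xi\rangle\ge(\mu-O^*(\delta))|\xi|^2-2\langle A-PYY^TQ^T,\xi_U\xi_V^T\rangle .
$$

Split $A-PYY^TQ^T=P(\Sigma-YY^T)Q^T+A'$. Here $\|A'\|\le\mu/2$, $P^TA'=0$ and $A'Q=0$. The first part contributes $2\langle z,(YY^T-\Sigma)z\rangle\le\mu|z|^2$ to the subtracted term. The second contributes at most $\frac\mu2(|\xi|^2-2|z|^2)$. Their sum is at most $\frac\mu2|\xi|^2$. ∎

### D.3 Proof of Proposition 2.1

Take $k_0$ from Lemma D.4 and renumber the orbit to start at $k_0$. The set

$$
\mathcal R=\{0\}\cup\{\ell_i,\ \ell_i-\ell_j,\ -\ell_i-\ell_j:\ 1\le i,j\le m\}
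$$

has $O^*(1)$ elements. Each of the intervals $[\theta,2\theta]$ and $[3\theta,4\theta]$ therefore contains a number $\gamma$ with $1/\operatorname{dist}(\gamma,\mathcal R)=O^*(1)$. These numbers do not depend on the orbit. Fix either one.

Let $(\xi_k)$ be finitely supported with $\xi_0=0$. Write $\|\cdot\|_2$ for the $\ell^2$ norm of a sequence, and put

$$
\partial z_k=\frac{z_{k+1}-z_k}\eta,\qquad e_k=\frac{\xi_k-(1-\eta\gamma)D\Phi(x_k)^T\xi_{k+1}}\eta .
$$

For sequences, we write $z\approx z'$ if $\|z-z'\|_2=O^*(\|e\|_2+\delta\|\xi\|_2)$. It suffices to prove $\xi\approx0$. The term $O^*(\delta)\|\xi\|_2$ can then be absorbed, leaving $\|\xi\|_2=O^*(\|e\|_2)$, which is the claim.

Since $J=I+O^*(\delta)$ and $\mathcal H_k=\nabla^2\psi(W_k)=O^*(1)$,

$$
\partial\xi_k=(\mathcal H_k+\gamma)\xi_{k+1}-e_k+O^*(\delta|\xi_{k+1}|).
$$

Replacing $\xi_{k+1}$ by $\xi_k$ in the first term costs $O^*(\eta|\partial\xi_k|)$. Hence $\partial\xi\approx(\mathcal H+\gamma)\xi$.

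We repeatedly use the following observation. If $z$ is finitely supported and $z_0=0$, then $z$ and $z+\eta\,\partial z$ have the same $\ell^2$ norm. For a scalar sequence and a constant $s\ge-1/\eta$, the triangle inequality then gives

$$
|s|\,\|z\|_2\le\|\partial z-sz\|_2 .\tag{D.7}
$$

**The normal component.** Put $\nu=\Pi^\perp\xi$. By Lemma D.5, $\partial\nu\approx(\Pi^\perp\mathcal H\Pi^\perp+\gamma)\nu$ and

$$
\big|\nu_k+\eta(\Pi^\perp\mathcal H_k\Pi^\perp+\gamma)\nu_k\big|\ge(1+\eta\mu/4)|\nu_k| .
$$

The same observation gives $\nu\approx0$.

**The tangential component.** Put $\zeta=E^T\xi$. By Lemmas D.4 and D.5,

$$
\partial\zeta\approx(H_Y+\gamma)\zeta,\qquad\partial Y=RY+O^*(\delta).
$$

For expressions that are linear in $\zeta$ and of bounded degree in $Y$, the ordinary product rule holds up to $\approx$. Indeed, $Y$ and $\partial Y$ are $O^*(1)$, and every correction term carries a factor $\eta\le\delta$.

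Put $w=Y^T\zeta$ and $G=Y^TY$. In the derivative of $w$ the terms containing $R$ cancel, leaving

$$
\partial w\approx Gw^T+wG+\gamma w .
$$

Define

$$
s_1=w-w^T,\qquad s_2=YwY^T,\qquad s_3=Y\zeta^T .
$$

The matrix $Gw^T+wG$ is symmetric. Using this and $R+YY^T=\Lambda$, the product rule gives

$$
\begin{aligned}
\partial s_1&\approx\gamma s_1,\\
\partial s_2&\approx\gamma s_2+\Lambda s_2+s_2\Lambda-YGs_1Y^T,\\
\partial s_3&\approx\gamma s_3+\Lambda s_3-s_3\Lambda+s_2+s_2^T,\\
\partial\zeta&\approx\gamma\zeta-\Lambda\zeta+Ys_1+(2s_3+s_3^T)Y .
\end{aligned}\tag{D.8}
$$

For the second line, we used $Y(Gw+wG)Y^T=YY^Ts_2+s_2YY^T$. For the third, we used $Y(H_Y\zeta)^T=-s_3R+s_2+YY^Ts_3$ and $s_3YY^T=s_2^T$. For the fourth, we used $YY^T\zeta=Ys_1+s_3Y$.

The system is triangular. Entry by entry, its diagonal coefficients are the constants

$$
\gamma,\qquad\gamma+\ell_i+\ell_j,\qquad\gamma+\ell_i-\ell_j,\qquad\gamma-\ell_i .
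$$

Their absolute values lie between $\operatorname{dist}(\gamma,\mathcal R)$ and $3$. Apply (D.7) to each entry and sum the squares. The four lines give, in order, $s_1\approx0$, $s_2\approx0$, $s_3\approx0$ and $\zeta\approx0$. Thus $\xi=E\zeta+\nu\approx0$. ∎

### D.4 Proof of Theorem 2.1

We first record a consequence of the Eckart–Young theorem. Let $X\succeq0$ have rank $K$, with nonzero eigenvalues at least $s>0$, and let $\Gamma$ project onto its kernel. Then $X$ is a best rank-$K$ approximation of $X+s\Gamma$. Expanding $|X+s\Gamma-X'|^2\ge|s\Gamma|^2$ gives

$$
2s\langle\Gamma,X'\rangle\le|X-X'|^2\qquad\text{whenever }\operatorname{rank}X'\le K .\tag{D.9}
$$

**Lemma D.6.** If $W\in\mathcal C$, $|\nabla\psi(W)|\le\delta$ and $\nabla^2\psi(W)\succeq-7\theta I$, then $\psi(W)-\min\psi\le\varepsilon$.

*Proof.* Lemmas D.3 and D.5 and (D.6) give $|RY|\le\theta^2$ and $H_Y\succeq-8\theta I$.

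Let $s$ be the smallest eigenvalue of $Y^TY$, with unit eigenvector $v$. Let $\vartheta$ be the largest eigenvalue of $R$, with unit eigenvector $u$. If $\vartheta\ge\theta$, then $|Y^Tu|\le\theta$, and

$$
-8\theta\le\langle uv^T,H_Y(uv^T)\rangle=-\vartheta+(u^TYv)^2+s .
$$

In every case, therefore, $R\preceq(s+9\theta)I$.

Let $W_*$ be a global minimizer, which lies in $\mathcal C$ by Lemma D.4. Put $X=YY^T$ and $X_*=Y_*Y_*^T$. We claim that

$$
\langle R,X_*\rangle\le\tfrac12|X-X_*|^2+11\theta|Y_*|^2 .
$$

This is immediate if $s\le\theta$. Otherwise $X$ has rank $K$. With $\Gamma$ as above, $\|R(I-\Gamma)\|\le\theta^2/\sqrt s\le\theta$. Hence $R\preceq\Gamma R\Gamma+2\theta I\preceq s\Gamma+11\theta I$, and (D.9) proves the claim.

Since $|Y|^2$ and $|Y_*|^2$ are at most $9/\mu$,

$$
f(Y)-f(Y_*)=\langle R,X_*\rangle-\langle RY,Y\rangle-\tfrac12|X-X_*|^2\le100\,\theta/\varepsilon=\varepsilon/2 .
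$$

Finally, $\psi(W)-\psi(W_*)=f(Y)-f(Y_*)+O^*(\delta)$ by Lemma D.3 and (D.6). ∎

*Proof of Theorem 2.1.* Let $\mathcal S$ be the compact set of points $x_{k_0}$ obtained from starts with $|W_0|^2\le\rho$. We check the hypotheses of Theorem 2.3.

Orbits from $\mathcal S$ stay in $\mathcal B=\{|x|^2\le72/\mu\}$. On this ball, the maps $\eta\nabla^2\psi=(\lambda/c)\nabla^2\Psi$ and $J$ are bounded and Lipschitz with constants $O^*(1)$. So $D\Phi$ is $O^*(1)$-Lipschitz there. By (D.4),

$$
\sum_{k\ge k_0}|x_{k+1}-x_k|^2\le8\eta\,\psi(W_{k_0})=8(\lambda/c)\Psi(W_{k_0})=O^*(1).
$$

Proposition 2.1 supplies transversality with $\beta_i=1-\eta\gamma_i$. For $b=\eta\theta$ we have $\beta_2\le\beta_1-b\le(1-b)\beta_1$. Theorem 2.3 thus applies with $\kappa=(d/\eta)^C$.

Take $n\ge\max\{\kappa^C,\eta^{-8}\}$. Outside the exceptional set, some $k\in[k_0,k_0+2n)$ has two properties. First, $|\nabla\psi(W_k)|\le n^{-1/4}/\eta\le\delta$. Second, all real eigenvalues of $I-\eta\mathcal H_kJ_k$ are less than

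$$
\frac{1+b}{1-4b}\le1+6\eta\theta .
$$

The operator $\mathcal H_kJ_k$ is similar to the symmetric operator $J_k^{1/2}\mathcal H_kJ_k^{1/2}$. Hence $\mathcal H_k\succeq-6\theta J_k^{-1}\succeq-7\theta I$. Lemma D.6 gives $\psi(W_k)-\min\psi\le\varepsilon$, and by descent this bound holds for all later iterates.

By Lemma D.1, the probability that $x_{k_0}$ lies in the exceptional set is at most $e^\chi2^{dk_0}e^{-bn/2}$. This is at most $\omega$ if also

$$
n\ge\frac2b\big(\chi+dk_0+\log(1/\omega)\big).
$$

The smallest admissible $n$ satisfies $k_0+2n\le T$ for a universal $C_1$. ∎

### D.5 Proof of Theorem 2.2

Let $\bar Y\in\mathbb R^{m\times K}$ have the entries $\sqrt{\ell_i}$ at positions $(i,i)$ for $i\le r$, and zeros elsewhere. Put $\bar X=\bar Y\bar Y^T$, $\bar R=\Lambda-\bar X$ and $\bar W=\sqrt2E\bar Y$. Since $\ell_i\le\sigma_i^2/\mu$ for $i\le r$, the entry bound on $A$ gives $[\bar W]^2\le1/\mu$. Thus $\bar W\in\mathcal I$.

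**Near-optimal points are close to $\bar W$ up to rotation.** Let $W\in\mathcal C$ satisfy $\psi(W)\le\min\psi+\varepsilon$, and put $X=YY^T$. By Lemma D.3 and (D.6),

$$
2\varepsilon\ge f(Y)-f(\bar Y)=\tfrac12|X-\bar X|^2-\langle\bar R,X\rangle\ge\tfrac\Delta2|X-\bar X|^2 .
$$

The last inequality is clear if $\bar R\preceq0$. Otherwise $r=K$, and it follows from (D.9) applied to $\bar X$, because $0<\ell_{K+1}/\ell_K\le1-\Delta$.

Write $\|\cdot\|_*$ for the nuclear norm. The Powers–Størmer inequality [25] states that $|X^{1/2}-\bar X^{1/2}|^2\le\|X-\bar X\|_*$ for positive semidefinite matrices. Also $\|\bar Y^TY\|_*=\|\bar X^{1/2}X^{1/2}\|_*\ge\operatorname{tr}(\bar X^{1/2}X^{1/2})$. Therefore

$$
\min_{O^TO=I}|Y-\bar YO|^2=|Y|^2+|\bar Y|^2-2\|\bar Y^TY\|_*\le\|X-\bar X\|_*\le\sqrt m\,|X-\bar X|\le\tau^2,
$$

where $\tau=2\varepsilon^{1/4}\Delta^{-3/4}$. Thus $W$ is within $2\tau$ of some $\bar WO$. The same holds for every global minimizer $W_*$.

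**Curvature along the connecting segment.** Rotate $W_*$ so that it is as close as possible to $W$, and put $\xi=W-W_*$. Then $W_*^T\xi$ is symmetric and $|\xi|\le4\tau$. After a common rotation of both points, we may also assume $|W_*-\bar W|\le2\tau$. The segment between $W_*$ and $W$ lies in $\mathcal C$ and within $6\tau$ of $\bar W$.

For $\zeta=E^T\xi$ we have

$$
\sqrt2\,|\bar Y^T\zeta-\zeta^T\bar Y|=|\bar W^T\xi-\xi^T\bar W|\le4\tau|\xi| .
$$

Moreover,

$$
\langle\zeta,H_{\bar Y}\zeta\rangle+\tfrac12|\bar Y^T\zeta-\zeta^T\bar Y|^2=-\langle\zeta,\bar R\zeta\rangle+|\zeta\bar Y^T|^2+|\bar Y^T\zeta|^2\ge\Delta|\zeta|^2 .
$$

Indeed, the middle expression is a weighted sum of the squares $\zeta_{ij}^2$. The weight is at least $\ell_i$ if $i\le r$. It equals $\ell_j-\ell_i$ if $j\le r<i$, and $-\ell_i$ if $i,j>r$. The last case occurs only when $r<K$. By the gap assumptions, every weight is at least $\Delta$.

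Since $\|\bar Y\|\le1$, the operator $H_Y$ differs from $H_{\bar Y}$ by at most $C\tau$ along the segment. Lemma D.5 now gives, at every point of the segment,

$$
\langle\xi,\nabla^2\psi\,\xi\rangle\ge\big(\tfrac\Delta4-C\tau-O^*(\delta)\big)|\xi|^2\ge\tfrac\Delta8|\xi|^2,
$$

provided $C_2$ is large enough. Taylor expansion at $W_*$ and at $W$ yields

$$
\frac\Delta{16}|\xi|^2\le\psi(W)-\min\psi\le\langle\nabla\psi(W),\xi\rangle-\frac\Delta{16}|\xi|^2\le\frac4\Delta|\nabla\psi(W)|^2 .
$$

The left inequality proves uniqueness up to rotation and the distance bound. Combined with (D.4), the upper bound shows that each step with $k\ge T$ multiplies the objective error by at most $1-\eta\Delta/32$. ∎

## References

1. M. C. Mukkamala, P. Ochs. Beyond alternating updates for matrix factorization with inertial Bregman proximal gradient algorithms. arXiv:1905.09050.
2. J. Bolte, S. Sabach, M. Teboulle, Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.*, 2018.
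3. R.-A. Dragomir, A. d'Aspremont, J. Bolte. Quartic first-order methods for low-rank minimization. arXiv:1901.10791.
4. Q. Li, Z. Zhu, G. Tang, M. B. Wakin. Provable Bregman-divergence based methods for nonconvex and non-Lipschitz problems. arXiv:1904.09712.
5. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406.
6. S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412.
7. C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. arXiv:1703.00887.
8. T. Ye, S. S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. arXiv:2106.14289.
9. L. Jiang, Y. Chen, L. Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. arXiv:2203.02839.
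10. H. Chen, X. Chen, M. Elmasri, Q. Sun. Gradient descent in matrix factorization: Understanding large initialization. arXiv:2305.19206.
11. W.-Y. Yan, U. Helmke, J. B. Moore. Global analysis of Oja's flow for neural networks. *IEEE Trans. Neural Networks*, 1994.
12. S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
13. R. Ge, J. D. Lee, T. Ma. Matrix completion has no spurious local minimum. arXiv:1605.07272.
14. R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. arXiv:1704.00708.
15. J. Chen, X. Li. Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA. arXiv:1711.01742.
16. C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
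17. J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
18. Y. Chen, Y. Chi, J. Fan, C. Ma, Y. Yan. Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 2020.
19. D. Kim, H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. *NeurIPS*, 2023.
20. J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. arXiv:2402.06756.
21. K. J. Palmer. Exponential dichotomies and transversal homoclinic points. *J. Differential Equations*, 1984.
22. Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 1987.
23. M. Gromov. On the entropy of holomorphic maps. *Enseign. Math.*, 2003.
24. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
25. R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.
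26. A. Cosse, L. Demanet. Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation. arXiv:1801.00368.
27. S. Y. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
28. R. Ward, T. G. Kolda. Convergence of alternating gradient descent for matrix factorization. *NeurIPS*, 2023.
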